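# A Continuum of Cryptographic Assumptions for Differentially Private Similarity Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much cryptography two users need in order to reach a given accuracy under differential privacy. The results cover every task with finite inputs and any number of rounds. There are two thresholds: the information-theoretic optimum and the value of a linear program. Every accuracy between them is the exact optimum relative to some oracle, so each level is a different assumption. This interval is nontrivial for Jaccard similarity at every privacy budget. Any accuracy above it implies infinitely-often oblivious transfer. The main tool removes a random oracle from a protocol with private inputs. It also shows that random oracles do not help two semi-honest parties to securely evaluate any finite randomized function.

## 1 Introduction

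Comparing the data of two users is a basic step in recommendation and similarity search, and often there is no third party whom both users trust. Aumüller, Bourgeat and Schmurr [1] address this problem for Jaccard similarity by publishing perturbed MinHash sketches, at a considerable cost in accuracy. Against unbounded adversaries, some cost is unavoidable [19]. If adversaries are efficient and oblivious transfer exists, the users can emulate a trusted curator and the extra cost disappears [7, 20].

This raises the question of how much cryptography a given accuracy requires. The known answers concern particular functions, mainly XOR and the inner product. They say that sufficient accuracy implies key agreement or oblivious transfer [8–12]. Haitner et al. [10, 11] ask for a characterization that covers all functions. Earlier work is discussed in Section 8.

This paper gives such a characterization for two-party tasks with finite inputs. Let $\mathrm{opt}_{\rm stat}$ be the best utility without cryptography. Let $\mathrm{opt}_{\rm rect}$ be the best utility of a private mechanism whose likelihoods factor between the two users.

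- Every value in $[\mathrm{opt}_{\rm stat},\mathrm{opt}_{\rm rect}]$ is the optimal utility of efficient protocols relative to some oracle without key agreement (Theorem 3). Within this interval, no black-box construction turns one accuracy level into a higher one.
- The interval has positive length for the Jaccard similarity of singleton sets, for every $\varepsilon>0$ and every large enough universe of even size (Theorem 4). This one task therefore defines a continuum of distinct assumptions.
- Any utility above $\mathrm{opt}_{\rm rect}$ implies oblivious transfer for infinitely many security parameters (Theorem 5 in Appendix A).

The central step is to eliminate an oracle while preserving both the outputs and the privacy of a protocol (Section 4). Section 5 builds oracles that provide one prescribed mechanism and nothing more. Section 6 varies this mechanism continuously, and Section 7 treats Jaccard similarity.

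## 2 (Computational) Two-Party Differential Privacy

Alice holds $x\in X$ and Bob holds $y\in Y$. Both sets are finite and carry a connected neighboring relation. Two input pairs are *adjacent* if they agree in one coordinate and are neighbors in the other.

A *task* also specifies a budget $\varepsilon>0$, a finite output set, and weights $\varphi\ge0$. The *utility* of a mechanism is $\sum_{x,y,o}\varphi(x,y,o)\Pr[o\mid x,y]$. The output $o$ is a function of the mechanism's outcome, and for a protocol it is the last message. We write $K=e^\varepsilon$. Distances between distributions are in total variation.

**Definition 1.** A mechanism is *$(\varepsilon,\delta)$-private* if $\Pr[E\mid v]\le K\Pr[E\mid v']+\delta$ for all events $E$ and all adjacent $v,v'$. It is *private* if this holds with $\delta=0$.

A polynomial-time protocol with security parameter $\kappa$ is *computationally private* [20] if the inequality holds with negligible $\delta$ for every uniform probabilistic polynomial-time test of one party's view, when the other party's input changes. Parties follow the protocol. Its utility is the $\liminf$ as $\kappa\to\infty$.

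**Definition 2.** A *gate* is a finite mechanism of the *rectangular* form $G(t\mid x,y)=\alpha_t(x)\beta_t(y)$, with nonnegative factors. A *$G$-protocol* is a finite protocol between unbounded parties who may also call $G$, with either party supplying either argument. The outcome of a call is appended to the transcript.

For independent inputs, the two views in a $G$-protocol are independent given the transcript. Hence the transcript is itself rectangular, and it is private exactly when the views are. We may also assume that each action is a fresh random function of the party's input and the transcript.

Let $\mathrm{opt}(G)$ be the supremum of the utilities of private $G$-protocols. Let $\mathrm{opt}_{\rm stat}$ be the supremum without gates, and $\mathrm{opt}_{\rm rect}$ the supremum over private rectangular mechanisms. Then
$$\mathrm{opt}_{\rm stat}\le\mathrm{opt}(G)\le\mathrm{opt}_{\rm rect}.$$
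Privacy confines $\alpha_t$ and $\beta_t$ to polyhedral cones. Splitting outcomes along extreme rays shows that $\mathrm{opt}_{\rm rect}$ is the value of a finite linear program and is attained.

## 3 Basic Setup

### 3.1 From Approximate to Pure Privacy

**Lemma 1.** Suppose that all probabilities of $G$ are at least $c>0$. Every $(\varepsilon,\delta)$-private $G$-protocol has utility at most $\mathrm{opt}(G)+O(\sqrt\delta)$. The constant depends only on the task and on $c$.

*Proof.* We may assume that $\zeta=\sqrt\delta$ is positive and small. Send each bit many times, flipping each copy with probability $1/3$, and continue with the majority. With enough repetitions, the new transcript is arbitrarily close to a random function of the old one. It is then $(\varepsilon,2\delta)$-private, and the utility drops by at most $\delta$. Each next bit or outcome now has conditional probability at least $c'=\min(c,1/3)$ on every input.

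Call a prefix *bad* if its probabilities on some adjacent $v,v'$ have ratio above $K(1+\zeta)$. Let $E$ be the event that the first bad prefix is bad for $(v,v')$. From
$$K(1+\zeta)\Pr[E\mid v']\le\Pr[E\mid v]\le K\Pr[E\mid v']+2\delta$$
we get $\Pr[E\mid v']\le2\delta/\zeta$. The parent of a first bad prefix is not bad. By connectivity, the probabilities of such a prefix on all inputs are therefore within a constant factor. So a bad prefix is reached with probability $O(\zeta)$ on every input.

Stop the protocol whenever the next step could produce a bad prefix. This happens with probability $O(\zeta/c')$ and leaves all ratios at most $K(1+\zeta)$.

Finally, let each party first replace its input by a uniform one with probability $p$. A factor $\alpha(x)$ becomes $(1-p)\alpha(x)+p\bar\alpha$, where the mean $\bar\alpha$ is at least $\max\alpha/|X|$. The choice $p=K\zeta\max(|X|,|Y|)/(K-1)$ brings all ratios down to $K$. ∎

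### 3.2 Protocols with a Public Board

A *table* $\omega$ consists of finitely many independent, finite-valued *cells*. In a *board protocol* the inputs are uniform and independent. The views $a$ of Alice and $b$ of Bob consist of the party's input, coins and private reads. Everything public is recorded on a *board* $Z$. There are $n$ steps, and the board determines which of the following comes next.

- *Read:* a specified party privately reads at most one cell of its choice.
- *Send:* a specified party writes a message on the board.
- *Post:* cells determined by the board are written on it with their values.
- *Call:* the parties call $G$, and the outcome is written on the board.

A cell is *exposed* once it has been read or posted. A pair $(a,b)$ is *clean* if every cell read in both views is posted.

**Closure.** Fix $0<\eta<1$ and an order of the cells. Put $\xi=\eta/(12n)$. Let $\nu_Z$ be the law of $(a,b)$ given $Z$ and given that the pair is currently clean.

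After every step, repeatedly post the first unposted cell that has been read with $\nu_Z$-probability above $\xi$. Do nothing if $\nu_Z$ is undefined. The closures post at most $\lceil12n/(\xi\eta)\rceil$ cells in total, and stop permanently at this cap. Later steps may depend on these postings.

Let $\Delta(Z)$ be the distance between the law of $(a,b)$ given $Z$ and the product of its marginals. The next lemma adapts the analysis of Barak and Mahmoody [3] to gates.

**Lemma 2.** Except with probability $\eta$, the views are clean throughout. After each closure, $\mathrm E\Delta(Z)\le\eta$. Directly after a read, send or call, $\mathrm E\Delta(Z)=O(\eta)$.

*Proof.* For clean pairs, $\Pr[a,b,Z]$ has the form $f_Z(a)g_Z(b)$. Indeed, coins, messages and gate outcomes contribute separate factors, and the unposted cells of the two views are disjoint.

Suppose that a closure has ended below the cap. Draw $(a,b)$ and $(a',b')$ independently from $\nu_Z$. Let $C$ be the event that $(a,b')$ and $(a',b)$ are clean. For every fixed $(a,b)$, the event $C$ fails with probability at most $n\xi\le1/2$. On $C$, exchanging $b$ and $b'$ preserves probabilities. Hence $\nu_Z$ is within $n\xi$ of a product distribution.

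Let $q(a)$ be the cell that Alice reads next. Counting only unposted cells, the same exchange gives
$$\nu_Z[q(a)\in b]\le2\Pr[q(a)\in b,\ C]=2\Pr[q(a)\in b',\ C]\le2\xi .$$
The same holds for Bob. Only reads destroy cleanness, so it is lost before the cap with probability at most $2n\xi$.

Given cleanness, each closure posting reveals a privately read cell with probability above $\xi$. The expected number of closure postings made while the views are clean is thus at most $n/\xi$. By Markov's inequality, the probability of losing cleanness or reaching the cap is at most $\eta/6+\eta/12$.

On average, the law of the views given $Z$ is therefore within $\eta/3$ of some product. It is then within $\eta$ of the product of its own marginals.

A send or a call maps product laws to product posteriors. A read acts on one view only, unless it destroys cleanness. This proves the last claim. ∎

### 3.3 A Variance Bound

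The following is a finite form of an estimate of Kipnis and Varadhan [16]. It needs no bound on the mixing time.

**Lemma 3.** Let $r,S,\iota$ be finite-valued random variables with $|\iota|\le1$ and $\mathrm E[\iota\mid r]=0$. Put $f(S)=\mathrm E[\iota\mid S]$. Let $r_1,S_1,r_2,S_2,\dots$ start with the law of $r$ and continue by drawing alternately from $\Pr[S\mid r]$ and $\Pr[r\mid S]$. Then
$$\mathrm E\Big(\frac1N\sum_{j\le N}f(S_j)\Big)^2\le\frac2N .$$

*Proof.* The transition operator $Mh=\mathrm E[\mathrm E[h\mid r]\mid S]$ is self-adjoint with spectrum in $[0,1]$. For every function $h$ of $S$,
$$\langle f,h\rangle=\mathrm E\big[\iota\,(h-\mathrm E[h\mid r])\big]\le\langle h,(1-M)h\rangle^{1/2}.$$
For $h=\sum_{0\le j<N}M^jf$ we have $\langle h,(1-M)h\rangle=\langle h,f-M^Nf\rangle\le\langle f,h\rangle$. Hence $\langle f,h\rangle\le1$. By stationarity, the second moment in the lemma is at most $2\langle f,h\rangle/N$. ∎

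## 4 Removing the Oracle via Reversible Reruns

This section turns a board protocol into a $G$-protocol without a table. The difficulty is that one closure may reveal information about both inputs at once, which no single message can do.

The idea is to let Bob hold the table. He proposes many possible next boards, generated by a reversible Markov chain, and Alice selects one that fits her input. Lemma 3 shows that she can do so. Reversibility shows that she could have generated the rejected proposals herself in the original protocol.

**Bob's State.** Cut the execution into at most $2n$ *segments*. A read or send of Bob is a B-segment, and a call is a segment of its own. Each closure forms an A-segment, together with the preceding step if that is a post or a step of Alice. At every boundary between segments, $\mathrm E\Delta(Z)=O(\eta)$. Let $B$ bound the total number of posted cells.

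Generate $\omega$ from two independent tables. A cell takes its value from $\omega^A$ if it is first exposed by a read of Alice, and from $\omega^B$ otherwise. At boundary $i$, let $w_i$ be $\omega^B$ overwritten with all values posted or read by Bob so far. Put $s_i=(Z_i,b_i,w_i)$. The other entries of $w_i$ have never been consulted, so
$$\Pr[a_i\mid s_i]=\Pr[a_i\mid Z_i,b_i].\tag{1}$$
On average, this law is within $O(\eta)$ of $\Pr[a_i\mid Z_i]$. We call $\Pr[s_{i+1}\mid s_i]$ the *forward kernel* and $\Pr[s_i\mid s_{i+1}]$ the *backward kernel*.

**Lemma 4.** The update of $(Z,w)$ under any backward kernel, or under the forward kernel of an A-segment, can be approximated by a procedure that sees only the board and at most $B$ entries of $w$. If the starting state has its true law, the error in the joint law of the two states is $O(\eta)$.

*Proof.* To go forward, draw $\hat a$ from $\Pr[a_i\mid Z_i]$ and run the segment with this view. Give fresh values to cells that Alice reads and that are neither in her view nor posted. A posted cell takes its value from her view if it occurs there, and from $w$ otherwise. Write the posted values into $w$.

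To go backward, draw $\hat a$ from $\Pr[a_{i+1}\mid Z_{i+1}]$ and shorten the board. Resample those entries of $w$ that were posted in this segment after $\hat a$ had read them.

By (1), $\hat a$ can be coupled to equal the true view except with probability $O(\eta)$. If it does and the execution stays clean, both procedures perform the true update. For the backward procedure, note that the overwritten entries of $\omega^B$ were never consulted. ∎

**The Protocol $\Gamma$.** Fix an integer $N$. Bob keeps a state $s=(Z,b,w)$, sampled initially according to his input. Alice keeps only $x$ and the current board.

1. In a B-segment, Bob applies the forward kernel and announces the new board.
2. In a call, Alice draws a view from $\Pr[a\mid Z,x]$. The parties call $G$ as this view and $b$ prescribe.
3. In an A-segment, Bob starts at $r_1=s$ and alternates the forward and backward kernels to obtain $S_1,r_2,S_2,\dots,S_N$. He sends the boards $z_1,\dots,z_N$ of $S_1,\dots,S_N$. Alice announces an index $j$ with probability proportional to $\Pr[x\mid z_j]$, choosing arbitrarily if all weights vanish. Bob continues from $S_j$.

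We allow separate outputs here. Bob computes $o_B$ from $(Z,b)$, and Alice draws $o_A$ from its law given $(Z,x)$.

**Theorem 1.** There are simulators $\mathrm{Sim}_A$ and $\mathrm{Sim}_B$ with the following property. Each receives the final board and one party's view of the board protocol, and reads $O(nNB)$ cells. The joint law of inputs, outputs and transcript in $\Gamma$ is within
$$O\big(n|X|/\sqrt N+nN\eta\big)$$
of the law of $(x,y,o_A,o_B,\mathrm{Sim}_A)$ in the board protocol. The same holds for $\mathrm{Sim}_B$.

*Proof.* Define a reference process without Alice. It uses the forward kernel for calls and B-segments. In A-segments it generates the chain as above and chooses $j$ uniformly. By stationarity, every state in this process has its true law. Let $\pi_i$ be its transcript at boundary $i$. Let $\mathcal Q_i$ be the law of $(x,\pi_i,s_i)$ when $x$ is drawn afterwards from $\Pr[x\mid s_i]$.

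*The protocol follows the reference process.* The two agree at $i=0$. We show that one segment of $\Gamma$, started from $\mathcal Q_i$, ends close to $\mathcal Q_{i+1}$.

A message of Bob leaves $\Pr[x\mid s]$ unchanged. Before and after a read of Bob, this law is on average within $O(\eta)$ of the same law $\Pr[x\mid Z]$. A call would be exact if Alice drew from $\Pr[a\mid Z,b,x]$, and omitting $b$ costs $O(\eta)$.

In an A-segment, $(Z_i,b_i)$ is constant along the chain. For each value $x_0$, apply Lemma 3 with $r=s_i$, $S=s_{i+1}$ and
$$\iota=\mathbf 1[x=x_0]-\Pr[x_0\mid Z_i,b_i].$$
Its hypothesis holds by (1). It follows that $\frac1N\sum_j\Pr[x\mid S_j]$ is on average within $O(|X|/\sqrt N)$ of $\Pr[x\mid s_i]$. Replacing each $S_j$ by $z_j$ costs $O(\eta)$.

In $\Gamma$, the pair $(x,j)$ has conditional probability
$$\Pr[x\mid s_i]\cdot\frac{\Pr[x\mid z_j]}{\sum_l\Pr[x\mid z_l]}.$$
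This law is therefore on average within $O(|X|/\sqrt N+\eta)$ of $\Pr[x\mid S_j]/N$, which is the law in $\mathcal Q_{i+1}$. The errors add over the segments. Drawing $o_A$ costs another $O(\eta)$.

*The reference transcript can be simulated.* By the Markov property, the process can be generated backward from its final state. For an A-segment ending in $s_{i+1}$, choose $j$ uniformly and put $S_j=s_{i+1}$. Extend the chain in both directions with the same two kernels, and put $s_i=r_1$. For every other segment, apply the backward kernel.

Bob knows the final $(Z,b)$. He samples $w$ given $(Z,b)$ and runs this procedure exactly. By (1), the result has the correct joint law with Alice's view.

If the execution is clean, Alice can access a correctly distributed final $w$. She reads $\omega$, but substitutes fresh values for the unposted cells in her own view. She then uses the procedures of Lemma 4. Each of the $O(nN)$ exact kernels is applied to a state with its true law, so replacing all of them costs $O(nN\eta)$. ∎

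Call an algorithm *query-efficient* if it makes polynomially many oracle queries of polynomial length. Its computation is unrestricted.

**Corollary 1.** Let $f$ be a finite two-party function, possibly randomized and with separate outputs. Suppose that an efficient protocol in the random oracle model evaluates $f$ with semi-honest security against query-efficient adversaries. Then for every $\gamma>0$, some protocol without an oracle evaluates $f$ with statistical semi-honest security and error $\gamma$.

*Proof.* The given protocol is a board protocol that ignores all postings, and its board can be computed query-efficiently from its messages. Choose first $N$ and then $1/\eta$ as large polynomials in $\kappa$. Composing the given simulators with those of Theorem 1 simulates the transcript of $\Gamma$ from either party's input and output. The rest of that party's view can be sampled from its input, output and transcript. Now fix a large $\kappa$. ∎

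## 5 Oracle Worlds via Gradual Release

This section constructs an oracle that provides a given gate $G$. An oracle that simply evaluated $G$ could give the outcome to one party alone, which may be much stronger than a public call. We therefore make the outcome cheaper to obtain by a factor of two in each round. Whenever a party can afford it, an observer could have afforded it one round earlier.

**The Oracle.** For each $\lambda\ge1$ and each slot $i\in\{1,2\}$, a *secret* $u$ consists of an $i$-th argument of $G$ and a $\lambda$-bit seed. There are two kinds of independent cells.

- $H_i(u,m)$ is uniform in $\{0,1\}^{4\lambda}$, for every string $m$ of length at most $8\lambda^2$.
- $R(u_1,u_2)$ is drawn from $G$ on the arguments contained in $u_1$ and $u_2$.

The *handle* of $u$ is $H_i(u,\emptyset)$. The *key* of $(i,c)$ is the first secret with handle $c$, if there is one. Every query contains $1^\lambda$. The oracle returns any requested cell, and it answers two further types of query.

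- $\mathrm{Ver}(i,c,m,\tau)$ returns 1 exactly if $(i,c)$ has a key $u$ and $H_i(u,m)=\tau$.
- A *record* of level $j\le\lambda$ is a list $\rho=(\tau^0,\dots,\tau^j)$ of pairs of $4\lambda$-bit strings. Its *session* is $\tau^0$. Its *checks* are the queries $\mathrm{Ver}(i,\tau^0_i,(\tau^0,\dots,\tau^{l-1}),\tau^l_i)$ for $i\in\{1,2\}$ and $0\le l\le j$. The query $\mathrm{Open}(\rho)$ must be padded with $2^{\lambda-j}$ ones. If all checks pass, it returns $R(u_1,u_2)$ for the keys of the session. Otherwise it returns $\bot$.

To call $G$, the parties choose random seeds with $\lambda=\kappa$. They build a record of level $\lambda$ by exchanging one pair at a time, and then both open it.

### 5.1 Simulating the Oracle on a Board

In the next two lemmas, algorithms may also use any fixed auxiliary oracle.

**Lemma 5.** Let $\Pi$ be an efficient protocol and let $\gamma\ge1/\mathrm{poly}(\kappa)$. There is $n=\mathrm{poly}(\kappa)$ such that, for every sufficiently small inverse polynomial $\eta$, some board protocol with $n$ steps and $B=\mathrm{poly}(\kappa)$ can be coupled with $\Pi$ on a random table. Except with probability $\gamma$:

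1. The inputs, coins, messages of $\Pi$ and outputs agree.
2. A query-efficient observer of the messages of $\Pi$ computes the board and can answer reads to the board protocol's table.

This remains true if the cells of finitely many $\lambda$ are fixed.

*Proof.* We may assume that a party reads the handles of the secrets in an address before reading that cell. We may also assume that it opens a record only after seeing all its checks pass. The parties take turns, each consisting of one query and one message. Let $T=\mathrm{poly}(\kappa)$ bound the number of turns and the length of queries.

Fix $\theta>0$ and $\Lambda\ge T$. Call $\lambda$ *small* if $2^\lambda\le\Lambda$, and *large* otherwise. We take $\Lambda$ so that all fixed cells have small $\lambda$. The table consists of the cells with $\lambda\le T$, with handle cells first in the order.

A party *knows* $(i,c)$ if a cell $H_i(u,\emptyset)$ with value $c$ is in its view or on the board. It then uses the first such $u$ as the key. The handle is *public* if such a cell is on the board. The *owner* of a nonpublic handle is the party that is more likely to know it, given the current board.

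The board protocol first posts all handle cells with small $\lambda$. A turn of party $P$ then proceeds as follows. A party that lacks a required key uses a default value.

1. *List.* The *item* of a Ver query is the query itself. The item of an Open query is its record without the last pair. List every item with large $\lambda$ that is, given the board, the item of $P$'s next query with probability at least $\theta$.
2. *Rule.* Record a ruling on each listed Ver query and on each check of a listed record. If the handle is public, post $H_i(u,m)$ and compare it with $\tau$. Otherwise the owner announces whether it has read both $H_i(u,\emptyset)=c$ and $H_i(u,m)=\tau$ for some $u$.
3. *Release.* Consider each listed record whose rulings are all 1 and whose session has no outcome yet. If its handles have two different owners, they call $G$ on the arguments in their keys. Otherwise the only owner, or Alice if there is none, reads $R(u_1,u_2)$ and announces it.
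4. *Answer.* Party $P$ answers its own query and sends its message. It reads an $H$-cell directly. For Ver, it reads $H_i(u,m)$ if it knows the handle; otherwise it uses the ruling, or 0 if there is none. For Open or an $R$-cell, it uses the session's outcome if there is one, and otherwise reads the cell.

This takes $n=O(T^2/\theta)$ steps, independently of $\eta$ and $\Lambda$. A party only reads cells whose handles it knows. Because handle cells come first in the order, any other cell is posted only after its handles.

We exclude four events.

(a) *Cleanness fails, or two handles collide for a large $\lambda$.* This has probability at most $\eta+O(1/\Lambda)$.

(b) *A Ver query with large $\lambda$ that is asked or ruled on is true, but its two cells are not both exposed yet.* Unexposed $H$-cells are uniform. A union bound over secrets gives probability $O(n/\Lambda)$.

(c) *An owner is determined, and the other party knows the handle.* Let $p_A,p_B$ be the probabilities of knowing it, given $Z$. Then
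$$\min(p_A,p_B)^2\le p_Ap_B\le\Pr[\text{both know it}\mid Z]+\Delta(Z).$$
If both know a nonpublic handle, then (a) occurs. By Jensen's inequality, the total probability is $O(n\sqrt{\eta+1/\Lambda})$.

(d) *The item of $P$'s query has large $\lambda$ and is unlisted, but the other party has signed it.* Here a party has *signed* a Ver item if it has read the corresponding cell with value $\tau$. It has signed a record $\rho$ if it has read a cell $H_i(u,\rho)$. A view signs at most $2T$ items. Comparison with independent views gives probability at most $2T^2\theta+n\eta$.

Assume that none of these events occurs. A ruling of 1 is correct by (a). If a ruled query is true and its handle is not public, then some party has read both cells by (b), and this party is the owner by (c). So all rulings are correct.

If $P$ wrongly answered a Ver query with the default 0, the other party would have signed it by (b). This contradicts (d).

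Suppose that $P$ opens a record without knowing one of its handles. Then $\lambda$ is large, and the padding forces the level to be at least 1. By (b), applied to the last check of that slot, the other party has signed the item. By (d), the item was listed. Its outcome is therefore on the board.

It remains to couple the outcomes. At a call, each owner knows its own handle, and neither knows the other's. Thus $R(u_1,u_2)$ is unexposed. Use the real value of this cell as the outcome of the call, and put an independent spare value into the board protocol's table. This samples the board protocol correctly and makes every answer equal to that of the real oracle.

The observer obtains postings by direct queries and rulings by Ver. It draws the spare values itself. It obtains outcomes by opening the listed records, which needs padding at most $2T$. Choosing first $\theta$ and then $\eta$ and $\Lambda$ makes the total error at most $\gamma$. ∎

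### 5.2 Utility Analysis

**Lemma 6.** Let $\Gamma$ be a private $G$-protocol whose probabilities are supplied to any precision by the auxiliary oracle. Implement its calls as described above. For almost every table, the result is computationally private and has the utility of $\Gamma$.

*Proof.* Fix the inputs and an efficient test of Bob's view. The case of Alice's view is symmetric.

Define a simulated experiment that runs $\Gamma$ with ideal calls. For each call, Bob builds his part of the record honestly, and Alice's entries are fresh random strings. The oracle is patched in two ways. Ver accepts exactly these entries for Alice's handle, and Open returns the ideal outcome on prefixes of the record. For every fixed table, this experiment is a random function of Bob's view in $\Gamma$. It is therefore private.

Now choose Alice's seeds independently. Overwrite the corresponding cells with the strings and outcomes used in the experiment. By lazy sampling, this gives a real execution on a random table, unless seeds or handles collide, a query contains one of Alice's secrets or its former handle, or an unrevealed value of $H$ is guessed. Records of level 0 are too expensive to open. The exceptional events have probability $\mathrm{poly}(\kappa)2^{-\kappa}$.

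Let $r(\omega)$ and $s(\omega)$ be the acceptance probabilities in the real and simulated experiments. The same coupling works in the presence of a second, independent run of either experiment on the same table. That run is equally unlikely to query Alice's secrets or their old or new handles.

Hence $\mathrm Er^2$, $\mathrm Ers$ and $\mathrm Es^2$ differ by at most $\mathrm{poly}(\kappa)2^{-\kappa}$, and $\mathrm E(r-s)^2\le\mathrm{poly}(\kappa)2^{-\kappa}$. By Markov's inequality and Borel–Cantelli, $r-s$ is negligible for almost every table. There are countably many tests. Those that inspect the output give the claim about utility. ∎

**Theorem 2.** Fix a task and a gate $G$ with positive probabilities. Relative to some oracle, key agreement does not exist and the supremum of the utilities of efficient computationally private protocols equals $\mathrm{opt}(G)$.

*Proof.* We first fix the auxiliary oracle. It supplies the probabilities of a sequence of private $G$-protocols whose utilities tend to $\mathrm{opt}(G)$.

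It also makes the countably many query-efficient attacks below efficient. Given an attack's history and random coins, it returns the next move, with exponentially small sampling error. An attack on $\Pi$ at parameter $\kappa$ depends on the auxiliary oracle only at strings no longer than the running time of $\Pi$. We store the attack at longer strings of polynomial length. The auxiliary oracle is then well defined by induction on length, and it does not depend on the table.

Lemma 6 gives the lower bound on utility for almost every table.

For the upper bound, suppose that some $\Pi$ is computationally private with utility above $\mathrm{opt}(G)+\gamma_0$ on a set of tables of positive measure, where $\gamma_0>0$. Let $\gamma>0$ be rational. By Lévy's zero-one law, we can fix the cells of finitely many $\lambda$ so that this set has conditional measure at least $1-\gamma$.

Apply Lemma 5 and Theorem 1, choosing $N$ before $\eta$. We obtain $G$-protocols $\Gamma_\kappa$ whose transcripts can be simulated query-efficiently from either view of $\Pi$, with error $O(\gamma)$ on every input. For large $\kappa$, their utility is at least $\mathrm{opt}(G)+\gamma_0-O(\gamma)$.

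For adjacent $v,v'$, take the event $E$ that maximizes $\Pr[E\mid v]-K\Pr[E\mid v']$ in $\Gamma_\kappa$. Composing it with the appropriate simulator gives a test against $\Pi$. On each table in the chosen set, this test violates the privacy inequality only negligibly. By bounded convergence, $\Gamma_\kappa$ is $(\varepsilon,O(\gamma))$-private for large $\kappa$. For small $\gamma$, this contradicts Lemma 1. There are countably many choices of $\Pi$ and rational $\gamma_0$, so the upper bound holds almost surely.

Finally, let $\Pi$ be a candidate key agreement with $\kappa$-bit keys. Apply Lemma 5 with $\gamma,\eta\le\kappa^{-4}$. The observer lists all values that Alice's key takes with probability at least $\kappa^{-4}$, given the board. By Lemma 2, the parties agree on an unlisted key with probability at most $3\kappa^{-4}$.

By Markov's inequality and Borel–Cantelli, for almost every table this probability is eventually at most $1/\kappa$. A random listed value then breaks $\Pi$ whenever $\Pi$ is correct. ∎

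## 6 Intermediate Accuracy via Mixed Gates

Let $P$ be a private rectangular mechanism with utility $\mathrm{opt}_{\rm rect}$. By connectivity, its probabilities are positive once impossible outcomes are removed. Let $D$ publish both arguments through generalized randomized response with budget $\varepsilon$.

The gate $G_s$ runs $P$ with probability $s$ and $D$ otherwise, and reports which it ran. Put $v(s)=\mathrm{opt}(G_s)$. A protocol may call a gate arbitrarily often, so a small change in $s$ can change its transcript greatly. We control this by charging each call for the information that it reveals.

**Lemma 7.** The function $v$ is continuous on $[0,1)$.

*Proof.* Let $W$ apply randomized response with a large constant budget to both arguments. Its matrix is close to the identity, and $P$ and $D$ have positive entries. Multiplying by the inverse of $W$ therefore shows that both can be sampled from the output of $W$.

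For nearby $s,s'$, write $G_{s'}=(1-\zeta)G_s+\zeta F$, with $F\in\{P,D\}$ and $\zeta$ small. Take a private $G_{s'}$-protocol in which all actions use fresh randomness. Replace each call as follows. With probability $1-\zeta$, call $G_s$. Otherwise, publish the arguments through $W$ and let Alice sample the outcome of $F$. The new transcript consists of the old transcript $\pi$, whose law is unchanged, and extra data $J_i$ for each call.

Let $V=(x,y)$ be uniform. Let $\pi_{<i}$ be the old transcript before call $i$, and let $t_i$ be its outcome. Given $V$, $\pi_{<i}$ and $t_i$, the data $J_i$ is independent of everything else. Given $\pi_{<i}$ and $t_i$, the choice between the two implementations is independent of $V$. Hence
$$I(V;J\mid\pi)\le\sum_iI(V;J_i\mid\pi_{<i},t_i)\le\zeta\sum_iI(V;W_i\mid\pi_{<i}),$$
where $W_i$ is the output of $W$ on the arguments of call $i$.

Fix $\pi_{<i}$. Let $p_V$ be the law of the two arguments given $V$, and let $\bar p$ be its conditional mean. The entries of $W$ are positive. Bounding divergence by $\chi^2$ thus shows that $W_i$ carries information $O(\mathrm E\|p_V-\bar p\|_1^2)$ about $V$.

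The matrix of $D$ is invertible. By Pinsker's inequality, $t_i$ therefore carries information $\Omega((1-s')\,\mathrm E\|p_V-\bar p\|_1^2)$. The information in all outcomes adds up to at most $\ln(|X||Y|)$. Consequently,
$$I(V;J\mid\pi)=O\big(\zeta/(1-s')\big).$$

By Pinsker's inequality again, on every input the new transcript is within $O(\sqrt\zeta)$ of a fixed random function of $\pi$. It is thus $(\varepsilon,O(\sqrt\zeta))$-private, and Lemma 1 gives
$$v(s')\le v(s)+O(\zeta^{1/4}).$$
The constants are uniform on compact subsets of $(0,1)$, which proves continuity there. The bound also holds for $s=0$, and $v(s')\ge v(0)$ because $D$ needs no gate. ∎

**Theorem 3.** For every task and every $u\in[\mathrm{opt}_{\rm stat},\mathrm{opt}_{\rm rect}]$, there is an oracle relative to which key agreement does not exist and the supremum of the utilities of efficient computationally private protocols is exactly $u$.

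*Proof.* We have $v(0)=\mathrm{opt}_{\rm stat}$ and $v(1)=\mathrm{opt}_{\rm rect}$. A single call gives $v(s)\ge s\cdot\mathrm{opt}_{\rm rect}$, so $v$ is also continuous at 1. Choose $s$ with $v(s)=u$ and apply Theorem 2 to $G_s$. ∎

For $u<u'$ in this interval, take an oracle whose optimum lies strictly between them. A protocol with utility at least $u$ then exists, and none with utility $u'$ does. So no relativizing construction, and in particular no fully black-box one, obtains the second from the first.

## 7 Application to Jaccard Similarity

A shared MinHash function turns Jaccard similarity into the probability that two hash values are equal. The basic task is therefore to compute the similarity of two singletons $\{x\},\{y\}\subseteq[m]$.

All inputs of a party are neighbors. With probability $1/2$ the pair is uniform subject to $x=y$, and otherwise it is uniform subject to $x\ne y$. The utility is the probability of a correct answer.

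**Theorem 4.** For every $\varepsilon>0$ and all sufficiently large even $m$, we have $\mathrm{opt}_{\rm stat}<\mathrm{opt}_{\rm rect}$. Moreover,
$$\lim_{m\to\infty}(1-\mathrm{opt}_{\rm rect})=\frac1{1+\cosh^2(\varepsilon/2)}\le4e^{-\varepsilon},$$
whereas $1-\mathrm{opt}_{\rm stat}=\Omega(\varepsilon e^{-\varepsilon})$ for large $\varepsilon$ and $m\ge e^\varepsilon$.

*Proof.* Draw the outcome on independent uniform inputs, and normalize its factors $\alpha,\beta$ to have mean 1. Put $L=\frac1m\sum_x\alpha(x)\beta(x)$. Then $\mathrm EL=1$. The likelihood ratios of the equal and unequal cases are $L$ and $(m-L)/(m-1)$. The best decision therefore has utility
$$\frac12+\frac{m}{4(m-1)}\,\mathrm E|L-1|.\tag{2}$$

*The rectangular optimum.* The private normalized factors form a polytope. Its vertices are $g_A\propto1+(K-1)\mathbf 1_A$ for $\emptyset\ne A\ne[m]$. If $A$, $A'$ and $A\cap A'$ have densities $d$, $d'$ and $d''$, then
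$$L(g_A,g_{A'})=1+\frac{(K-1)^2(d''-dd')}{(1+(K-1)d)(1+(K-1)d')}.$$

By Cauchy–Schwarz, the maximum $L_+$ requires $A=A'$. Over real $d$, the unique maximizer is $1/(K+1)<1/2$, with value $\cosh^2(\varepsilon/2)$. For large $m$, every maximizing set thus has density below $1/2$.

For the minimum $L_-$, use $d''\ge\max(0,d+d'-1)$. Monotonicity reduces the problem to $d+d'=1$. Strict log-concavity of $d/(1+(K-1)d)$ then forces $d=d'=1/2$. So the minimizers are complementary halves, and $L_-=\cosh^{-2}(\varepsilon/2)$.

In these extremal pairs, each vertex has a unique partner. By bilinearity, they are the only pairs in the polytope with $L\in\{L_-,L_+\}$.

Among laws on $[L_-,L_+]$ with mean 1, expression (2) is maximized exactly by the law on the two endpoints. To attain it, mix all maximizing pairs uniformly and all minimizing pairs uniformly, with total weights that give $\mathrm EL=1$. By symmetry, $\mathrm E[\alpha(x)\beta(y)]$ is constant on the diagonal and constant off it. Both constants equal 1, so this mixture is a mechanism. Substituting into (2) gives the stated limit.

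*The gap.* Suppose that private protocols without gates approach this utility. A subsequence of their laws of $(\alpha,\beta)$ converges to a law on the extremal pairs. This limit gives positive mass to some pair $(g,g)$.

Choose an affine function $\ell$ with $\ell(g)=1$ that is at most $-1$ on all other vertices and on the constant function 1. Define
$$\Theta(p,q)=\begin{cases}pq&\text{if }\max(p,q)\ge0,\\ \min(pq,1/2)&\text{otherwise.}\end{cases}$$
This function is continuous and concave in each argument.

Along a protocol, $\alpha$ and $\beta$ are martingales, and each message changes only one of them. Hence $\mathrm E\,\Theta(\ell(\alpha),\ell(\beta))$ is at most its initial value $1/2$. But the integrand is 1 at $(g,g)$ and $1/2$ at every other extremal pair. This is a contradiction.

*Large budgets.* The function $pq\ln(p+q)-p^2-q^2$ is also concave in each argument. Apply it to $(\alpha(x),\beta(x))$, and use $\ln(pq)\le2\ln((p+q)/2)$ and Jensen's inequality. This gives
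$$\mathrm E[L\ln L]\le\frac2m\sum_x\mathrm E[\alpha(x)^2+\beta(x)^2].$$
The mean of $\alpha^2$ is at most $\max\alpha\le K\min\alpha\le K\min(1,L)$, and the same holds for $\beta$. With $\vartheta=\mathrm E\min(1,L)$, we obtain $\mathrm E[L\ln L]\le4K\vartheta$.

The Bretagnolle–Huber inequality states that $\vartheta\ge\frac12\exp(-\mathrm E[L\ln L])$. Hence $\vartheta=\Omega(\ln K/K)$. By (2), the error probability is at least $(\vartheta-1/m)/2$. ∎

**Comparing the Regimes.** At the budget $\varepsilon=4$ used in [1], the rectangular optimum tends to about $0.934$. A curator who applies randomized response to the answer achieves about $0.982$. Between $\mathrm{opt}_{\rm stat}$ and the rectangular optimum, every improvement needs a new assumption. Any constant improvement beyond it yields oblivious transfer, and hence the curator's accuracy, for infinitely many security parameters.

## 8 Related Work

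McGregor et al. [19] proved that two-party differential privacy can cost far more accuracy than the central model. For XOR, sufficient accuracy implies key agreement [12] and oblivious transfer [8, 9]. For the inner product, Haitner et al. derive key agreement [10] and, at higher accuracy, oblivious transfer [11]. Theorems 3 and 4 show that no relativizing argument extends these implications to all improvements over the statistical optimum. Theorem 5 locates the point from which they do extend.

The limits of random oracles were first studied by Impagliazzo and Rudich [14], and our closure follows Barak and Mahmoody [3]. Haitner, Omri and Zarosim [13] remove the oracle from protocols without inputs and apply this to the inner product. Khurana, Maji and Sahai [15] prove black-box separations for optimally accurate private evaluation of Boolean functions.

The work closest to Section 4 is that of Mahmoody, Maji and Prabhakaran [17]. They prove Corollary 1 for deterministic functions, using the combinatorial structure of such functions. The idea that a curious party can rerun the observer with a resampled view comes from their proof. The reversible chain and the resulting general simulation are the contribution of the present paper. Selecting from a list in proportion to likelihood is a known device in channel simulation [6].

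Maji, Prabhakaran and Rosulek [18] conjectured that universally composable reductions between finite functionalities give rise to only finitely many distinct assumptions. Theorems 3 and 4 show that the analogous statement for differential privacy has no relativizing proof.

Rectangular mechanisms appear in communication complexity as pseudotranscripts [21]. Their gap to protocols resembles the gap between separable and local quantum measurements [4]. Separately concave potentials go back to Aumann and Hart [2], and gradual release to Blum [5].

Our results concern two semi-honest parties, uniform adversaries, and tasks that stay fixed as the security parameter grows. The separations are relative to oracles and do not exclude non-black-box constructions. We do not determine $\mathrm{opt}_{\rm stat}$ for the task of Section 7. We also leave open whether Theorem 5 holds for all security parameters.

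## A Oblivious Transfer above the Rectangular Optimum

We use the following amplification theorem [22, Chapters 6–7]. Suppose that an efficient protocol gives Alice bits $\sigma_0,\sigma_1$ and gives Bob bits $c,\sigma$. Suppose also that, for a sufficiently small absolute constant $\gamma_1$:

- $\Pr[\sigma\ne\sigma_c]\le\gamma_1$;
- no efficient algorithm predicts $c$ from Alice's view with advantage above $\gamma_1$;
- no efficient algorithm predicts $\sigma_{1-c}$ from Bob's view with advantage above $\gamma_1$.

Then semi-honest oblivious transfer exists. The reduction is black-box and keeps the security parameter, so it applies along any infinite set of security parameters.

**Theorem 5.** If an efficient computationally private protocol has utility above $\mathrm{opt}_{\rm rect}$, then there is a semi-honest oblivious transfer protocol that is correct and secure for infinitely many security parameters. This holds relative to every oracle.

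*Proof.* Run the protocol on uniform inputs, and add a spare random tape to each view. There are countably many efficient predicates of the two views. By diagonalization, all their finite joint laws converge along some infinite set of security parameters. Passing to such a subsequence follows [12].

In the limiting probability space, let $\mathcal F_A$ and $\mathcal F_B$ be the $\sigma$-algebras generated by the predicates of Alice and of Bob. Let $E_A,E_B$ be the corresponding conditional expectations on $L^2$. Every event of $\mathcal F_B$ is approximated by efficient predicates, so it satisfies the privacy inequality for $x$ with $\delta=0$. The same holds for $\mathcal F_A$ and $y$.

*The projections do not commute.* Suppose that they do. Then $p=\Pr[x=\cdot\mid\mathcal F_B]$ and $q=\Pr[y=\cdot\mid\mathcal F_A]$ are measurable for both parties, as is the output $o$. Given $(o,p,q)$, the inputs are independent with laws $p$ and $q$. Thus
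$$\Pr[o_0\mid x_0,y_0]=|X||Y|\;\mathrm E\big[\mathbf 1[o=o_0]\,p(x_0)q(y_0)\big].$$
By privacy, $p$ and $q$ lie in the private cones almost surely. Splitting them along extreme rays gives a private rectangular mechanism with utility above $\mathrm{opt}_{\rm rect}$, a contradiction.

It follows that $E_AE_BE_A$ is not a projection, so its spectrum contains some $\varrho^2\in(0,1)$. Take an approximate eigenvector $f$ and put $g=E_Bf/\varrho$. For every $\eta>0$, approximation then gives functions $f$ of Alice and $g$ of Bob with mean 0, variance 1, and
$$\|E_Bf-\varrho g\|_2\le\eta,\qquad\|E_Ag-\varrho f\|_2\le\eta .$$
Each depends on only finitely many efficient predicates.

*A Gaussian protocol.* Let $(U_0,V_0)$ and $(U_1,V_1)$ be independent standard Gaussian pairs with correlation $\varrho$. Alice holds the $U_i$ and accepts if both $|U_i|$ lie in $[1,1+\zeta]$. Bob holds the $V_i$ and accepts if, for some $c$, we have $|V_c|\ge M$ and $|V_{1-c}|\le\zeta$.

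Put $\sigma_i=\operatorname{sign}U_i$ and $\sigma=\operatorname{sign}V_c$, and condition on both parties accepting.

- The odds of $\sigma\ne\sigma_c$ are at most $\exp(-2\varrho M/(1-\varrho^2))$.
- Bob's odds on either value of $\sigma_{1-c}$ are at most $\exp(2\varrho\zeta(1+\zeta)/(1-\varrho^2))$.
- Alice's odds on $c$ depend only on $|U_0|$ and $|U_1|$. For fixed $M$ they tend to 1 as $\zeta\to0$.

Fix $M$ and then $\zeta$ so that the error and both advantages are below $\gamma_1/4$.

*Approximating the Gaussians.* Let $U_i$ and $V_i$ be the sums of $f$ and $g$ over $N$ independent runs, divided by $\sqrt N$. Then
$$V_i=\varrho U_i+N^{-1/2}\sum(E_Ag-\varrho f)+N^{-1/2}\sum(g-E_Ag).$$
The middle term has $L^2$-norm at most $\eta$, because its summands are independent and centered.

Given Alice's $\sigma$-algebras, the last sum has independent, bounded and centered terms. Its normalized conditional variance converges to $1-\varrho^2+O(\eta)$. By the Berry–Esseen theorem, its conditional law converges to a Gaussian. The same argument applies with the parties exchanged.

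For small $\eta$ and then large constant $N$, both parties therefore accept with constant probability. Given acceptance, the error and both advantages are below $\gamma_1/2$, even for predictors measurable in a party's full $\sigma$-algebras.

*Efficient predictors.* Let $\Phi$ be any function of the values of $f$ and $g$ in the $2N$ runs. We claim that every efficient $\pm1$-valued algorithm $\mathcal A$ on Alice's views satisfies, along the chosen subsequence,
$$\limsup\mathrm E[\mathcal A\Phi]\le\mathrm E\big|\mathrm E[\Phi\mid\mathcal F_A^{\otimes2N}]\big|.$$

Write $\Phi$ as a linear combination of products with one indicator per run. Replace the indicators, one run at a time, by efficient approximations of their conditional expectations under $\mathcal F_A$. When one run is treated, the other runs can be sampled from an unused part of its spare tape. The remaining factor, including $\mathcal A$, is then a bounded efficient function of Alice's view in that run. In the limit, each replacement therefore costs only its approximation error. This proves the claim, and the same argument applies to Bob.

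Apply the claim to the acceptance indicator multiplied by $(-1)^c$ for Alice, and by $\sigma_{1-c}$ for Bob. Let the parties repeat the construction up to $\kappa$ times, until both announce acceptance. Failed attempts are independent and efficiently samplable, so they do not help a predictor. The resulting protocol meets the hypotheses of the amplification theorem. ∎
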